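# A constant-factor formula for fair and unfair metrical task systems on doubling and minor-free metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, the randomized competitive ratio of the Metrical Task System problem on each metric space that has bounded doubling dimension or comes from a graph excluding a fixed minor, provided its aspect ratio is at most quasi-polynomial in the number of points. The ratio is $\Theta(\kappa)$, where $\kappa$ is the rate at which the best walk profits from a Gaussian field on the space.

On the same spaces, the unfair problem with cost ratio $r$ has competitive ratio $r+\Theta(\kappa)$ for every $r\ge1$. So the additive law $r+\Theta(\log n)$ of the uniform space holds on all of them, with the space's own ratio in place of $\log n$. For polynomial aspect ratio, this gives a randomized polynomial-time constant-factor approximation of the competitive ratio. Our upper bounds come from a minimax argument and do not provide efficient on-line algorithms.

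## 1 Introduction

In a Metrical Task System (MTS) [BLS92], an on-line algorithm occupies one of the $n$ points of a metric space $(X,d)$. Each task assigns a nonnegative cost to every point. After seeing a task the algorithm may move. It pays the distance traveled plus the task's cost at its new location.

In the *unfair* problem [BKRS00, BBBT97, Sei99], the on-line algorithm's task costs are multiplied by $r\ge1$, while the off-line player's are not. Let $R(r)=R_X(r)$ be the optimal randomized competitive ratio of this problem against an oblivious adversary. The ordinary ratio is $R(1)$.

Bartal, Blum, Burch, and Tomkins [BBBT97] prove that $R(r)=r+O(\log n)$ on the uniform space, where the obvious bound is $O(r\log n)$. Because the two terms add, they can recurse, and they obtain the first polylogarithmic ratio for general spaces. Later work [FM03, BCLL19] lowers that ratio to $O(\log^2 n)$. The guarantees of Coester and Lee [CL19] give $r+O(\log n)$ on hierarchically well-separated trees (HSTs) and $r+O(\log^2n)$ in general. Bubeck, Coester, and Rabani [BCR23] show that $R(1)=\Omega(\log n)$ on every space, and that $R(1)=\Omega(\log^2n)$ on certain series-parallel graphs.

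The ratio therefore depends on the space, even among planar graphs. This raises two questions. What property of a space determines its ratio? And is additivity special to trees and worst-case bounds, or does a space satisfy $R(r)=r+\Theta(R(1))$? We answer both for a class that includes planar graphs and fixed-dimensional meshes.

### 1.1 The Gaussian formula

**Definition 1** *A metric space is $\alpha$-decomposable if, for every $a>0$, it has $\alpha$ partitions into cells of diameter at most $\alpha a$ such that every ball of radius $a$ lies in a cell of one of them.*

This property passes to subspaces. Weighted graphs with no $K_h$ minor are $O(h^2)$-decomposable [Fil24, Theorem 1]. Spaces of doubling dimension $h$ are $2^{O(h)}$-decomposable, as one sees by coloring an $a$-net.

A *field* on $X$ is a centered Gaussian vector $g$ for which $\mathbf E(g(x)-g(x'))^2$ is within a constant factor of $d(x,x')$. Section 5 constructs one on every decomposable space. Let $W_s$ be the Brownian motion in $\mathbb R^X$ with $W_1\sim g$. A *walk* is a piecewise constant path in $X$ with finitely many jumps, and $\operatorname{len}(y)$ is the sum of the jumps of $y$.

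**Definition 2** *The passage constant of $X$ is*
$$\kappa=\lim_{S\to\infty}\frac1S\,\mathbf E\max_y\left[\int_0^S dW_s(y(s))-\operatorname{len}(y)\right].$$

By the Sudakov–Fernique inequality [Vit00], the choice of field affects $\kappa$ only by a constant factor. Let $\Delta$ be the ratio of the largest distance to the smallest, and let $\ell=\max\{1,\ln\ln\Delta\}$.

**Theorem 1** *For every $\alpha$ there is a $C$ such that every $\alpha$-decomposable space with $n\ge2$ points satisfies, for all $r\ge1$,*
$$\kappa/C-\ell^C\;\le\;R(r)-r\;\le\;C(\kappa+\ell^C).$$
*If $\ell^C=O(\log n)$, and in particular if $\Delta\le\exp(\operatorname{polylog}n)$, then uniformly in $r$*
$$R(r)=r+\Theta(\kappa)=r+\Theta(R(1)).$$

The model for this statement is the theorem of Ding, Lee, and Peres [DLP12], which identifies both the cover time and the blanket time of a graph with a Gaussian supremum. Like them we rely on Talagrand's majorizing measure theorem [Tal14]. Proving on-line upper bounds against input distributions is also the approach of [KMPS26], who treat MTS on stars. Our rounding of walks is a Calderón–Zygmund decomposition, and our way of combining subspaces descends from [BKRS00, BBM06].

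Section 2 reduces the problem to inputs on which no on-line algorithm can beat standing still. Section 3 introduces a family of walks to which chaining applies. Sections 4 and 5 prove the upper and lower bounds once $r$ exceeds a threshold that depends on the space. Section 6 bounds the threshold by cutting the space into a constant number of layers. Section 7 draws consequences.

## 2 Notation, reductions, and outline

Distances lie between $1$ and $\Delta$. We keep the same $\alpha$ and $\Delta$ when we pass to a subspace. The letters $c,C$ and the symbols $\lesssim$, $O(\cdot)$ hide constants depending only on $\alpha$. The word "const" denotes an additive term that may depend on the space and on all parameters, but not on the task sequence. Random sequences have finite expected length and cost.

Splitting and joining walks, together with Brownian scaling, gives
$$\frac{\kappa S}\lambda\le \mathbf E\max_y\left[\int_0^S dW_s(y(s))-\lambda\operatorname{len}(y)\right]\le\frac{\kappa S}\lambda+\lambda\operatorname{diam}X.\tag{1}$$
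A two-point subspace shows that $\kappa\gtrsim1$.

After rescaling the tasks, $\rho(\lambda)=R(\lambda)/\lambda$ is the optimal ratio against $\mathrm{OPT}_\lambda$, an off-line player who pays tasks at face value and $\lambda$ per unit of distance. The function $R$ is nondecreasing and $\rho$ is nonincreasing. Neither grows on passing to a subspace.

We charge each task at a constant rate over a unit of time. Moving in the middle of a task helps neither player, so tasks may be split. Let $L_t(x)$ be the cumulative cost at $x$. Over any window of time, $\operatorname{cost}(y)=\int dL_t(y_t)$, and $\operatorname{cost}(x)$ is the cost of standing at $x$. Fix a base point $x_0$, and let $T$ be its cost over the whole sequence.

A task is *uniform* if its entries are equal. We extend the sequence in both directions by uniform tasks. A walk is *closed* if it starts and ends at $x_0$. For closed $y$, put
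$$\operatorname{gain}(y)=\operatorname{cost}(x_0)-\operatorname{cost}(y),\qquad H=\max_y\,[\operatorname{gain}(y)-\lambda\operatorname{len}(y)].$$
Then $H$ is within $2\lambda\Delta$ of $T-\mathrm{OPT}_\lambda$, and inserting uniform tasks does not change it.

Let $w_t$ be the work function with movement price $\lambda$, where $w_t(x)=t+\lambda d(x,x_0)$ for $t\le0$. It is continuous in $t$ and $\lambda$-Lipschitz in $x$, and $0\le dw\le dL$. Define $\operatorname{waste}(y)=\int(dL_t-dw_t)(y_t)$. Following $w$ along a closed walk gives
$$|H-\operatorname{gain}(y)-\operatorname{waste}(y)|\le\lambda\operatorname{len}(y).\tag{2}$$

The reason to expect Theorem 1 is the following. On a hard input, the costs at two points differ by a martingale whose variance per unit of cost is about their distance, just as for $W$. The difficulty is that the adversary can charge one region while leaving another alone, so the regions have no common clock. We will use $w_t(x)$ as the clock at $x$.

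### 2.1 Balanced sequences

A random task sequence is *balanced* if it comes with adapted $1$-Lipschitz functions $\phi_t:X\to\mathbb R$ such that $d\phi=-dL$ during tasks, and $\phi$ makes jumps of conditional mean zero between tasks.

For walks $y,z$, let $d_t=d(y_t,z_t)$. Let $M(y,z)$ be the total that the jumps of $\phi$ add to $\phi(y_t)-\phi(z_t)$. On any window,
$$|\operatorname{cost}(y)-\operatorname{cost}(z)-M(y,z)|\le\operatorname{len}(y)+\operatorname{len}(z)+d_{\rm start}+d_{\rm end}.\tag{3}$$

**Lemma 1** *On a balanced sequence every on-line algorithm pays at least $\mathbf ET-2\Delta$ in expectation. Every random sequence of bounded length dominates, task by task, a balanced sequence whose $\mathbf ET$ is the least expected on-line cost of the original sequence from $x_0$.*

**Proof.** The first claim follows from (3), since $\mathbf EM(y,x_0)=0$ when $y$ is on-line.

For the second, let $\phi_i(x)$ be the optimal expected remaining cost from $x$ after task $\sigma_i$. Let $\psi_i(x)=\min_{x'}[d(x,x')+\sigma_i(x')+\phi_i(x')]$. Both functions are $1$-Lipschitz, and $\psi_i$ has conditional mean $\phi_{i-1}$. Also $0\le\psi_i-\phi_i\le\sigma_i$. Use the tasks $\psi_i-\phi_i$. ∎

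Yao's principle holds with equality [BCR23, Theorem 3]. So $1-1/\rho(\lambda)$ is the infimum of the $\theta$ for which $\mathbf EH\le\theta\,\mathbf ET+\text{const}$ on all balanced sequences. Concatenating independent copies also shows that, on any random sequence, some on-line algorithm with a free start pays at most
$$\rho(\lambda)\,(\mathbf E\,\mathrm{OPT}_\lambda+\lambda\operatorname{diam}X).\tag{4}$$

**Lemma 2** *For on-line walks $y,z$ on a balanced sequence, let*
$$V=d_{\rm start}^2+d_{\rm end}^2+\int d_t\,(dL_t(y_t)+dL_t(z_t))+\sum_{\rm moves}(\text{distance moved})(d_{t-}+d_{t+}).$$
*Then $\mathbf E\exp(\eta M(y,z)-C\eta^2V)\le1$ for every $\eta>0$.*

**Proof.** Let $\psi=\phi(y_t)-\phi(z_t)$ and $d=d_t$, so that $|\psi|\le d$. Put
$$\chi=\min\{1,(2-4\eta d)_+\},\qquad \Gamma=\ln(1+\eta\chi\psi)-\eta\psi.$$
A jump of $\phi$ changes neither $M-\psi$ nor $\chi$. So it preserves the conditional mean of $e^{\eta M+\Gamma}=e^{\eta(M-\psi)}(1+\eta\chi\psi)$.

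At all other times $M$ is constant. Both partial derivatives of $\Gamma(\psi,d)$ are $O(\eta^2d)$, as one checks separately for $\eta d\le1/4$ and $\eta d>1/4$. So the integral and the sum in $V$ pay for every other change of $\Gamma$, and we have a supermartingale. The bound $|\Gamma|\lesssim\eta^2d^2$ handles the two endpoints. ∎

### 2.2 From expectations to windows

A *benchmark* is a continuous nonnegative function of the task sequence that does not grow when a prefix is deleted.

**Lemma 3** *Let $\mathcal B$ be a benchmark, $a\ge1$, $0<\epsilon\le1$, and $h\ge10a$. Suppose that on every random sequence some on-line algorithm stays within distance $a$ of $x$ and pays at most $\mathbf E\mathcal B$. On a balanced sequence, define the overshoot as*
$$Z=\sup\sum_{\text{windows}}\big(\operatorname{cost}(x)-(1+\epsilon)\mathcal B-h\big)_+,$$
*where the supremum is over families of disjoint windows. Then $\mathbf EZ\lesssim\epsilon^{-1}e^{-c\epsilon h/a}\,\mathbf ET+\text{const}$.*

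**Proof.** Mark the times at which $L_t(x)$ reaches a multiple of $a$. Starting from one mark, let $\mathcal A$ be the event that $\operatorname{cost}(x)-(1+\epsilon)\mathcal B$ ever reaches $u$, and stop when it does. By a limit we may bound the number of tasks. Let $y$ be the algorithm promised for the law of this sequence conditioned on $\mathcal A$.

By Lemma 2 and (3), for $\eta=c\epsilon/a$,
$$\mathbf E\exp\big(\eta[\operatorname{cost}(x)-(1+\epsilon)(\operatorname{cost}(y)+\operatorname{len}(y))-4a]\big)\le1.$$
Jensen's inequality on $\mathcal A$ gives $\Pr[\mathcal A]\le e^{-\eta(u-4a)}$.

A window that contributes to $Z$ contains a mark, and starting it at its first mark loses at most $a$. Integrate over $u\ge h-a$, and sum over the marks, of which there are $\mathbf ET/a+\text{const}$ in expectation. ∎

A sequence is *$(\epsilon,\mu)$-regular* if, for every window, point $x$, and walk $y$,
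$$\operatorname{cost}(x)\le(1+\epsilon)\operatorname{cost}(y)+\mu\,(\operatorname{len}(y)+d(x,y_{\rm start})).\tag{5}$$
It is *statically* regular if (5) holds for constant $y$. Inserting uniform tasks on-line preserves balance and both kinds of regularity.

**Lemma 4** *Let $\epsilon\le1$, $\mu\ge(C/\epsilon)\ln(n/\epsilon)$, and $\rho(\mu/C)\le1+\epsilon/4$. A balanced sequence can be made $(\epsilon,\mu)$-regular by inserting, on-line, uniform tasks of expected total size at most $e^{-c\epsilon\mu}\mathbf ET+\text{const}$. Static regularity needs no assumption on $\rho$.*

**Proof.** Consider the at most $n^2$ balls $B(x,a)$ whose radius is a distance from $x$. For each, (4) and Lemma 3 bound the overshoot of $\operatorname{cost}(x)$ over
$$(1+\epsilon/2)\operatorname{cost}(y)+(\mu/4)(\operatorname{len}(y)+a),$$
where $y$ is the best walk in the ball.

Insert a uniform task of size $1$ whenever, for some ball, some walk in it, and some window ending now, $\operatorname{cost}(x)$ reaches $(1+\epsilon)\operatorname{cost}(y)+(\mu/2)(\operatorname{len}(y)+a)$. This enforces (5), because $y$ stays within $\operatorname{len}(y)+d(x,y_{\rm start})$ of $x$.

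If such a window already contains inserted cost $u$, its overshoot in the original sequence is at least $\epsilon(u+1)$. Two families of disjoint windows of this kind, each taken with its final insertion, cover all insertions. So the inserted total is at most $2/\epsilon$ times the sum of the overshoots.

For static regularity, take the cost of a single point as the benchmark. ∎

## 3 Following a plan

In this section we fix $\lambda\ge1$, $\Lambda\ge100\lambda$, and a $(1,\lambda)$-regular sequence. We call the axis on which $w$ takes its values the *clock axis*. For an interval $I$, $kI$ is the concentric interval $k$ times as long.

### 3.1 Plans

A *scale* is a power of two between $1$ and $a_*$, the least power of two above $\Delta$. For each scale $a$, fix a maximal $a$-separated set $N_a$ containing $x_0$. A *dyadic interval* of scale $a_I=a$ is an interval $I=[i\Lambda a,(i+1)\Lambda a)$ of the clock axis. A *state* is a pair $(I,u)$ with $u\in N_{a_I}$.

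A *plan* $p$ is a sequence of states whose intervals partition the clock axis, subject to three rules.

- Consecutive scales differ by a factor of at most $2$.
- The point of the state after $(I,u)$ is within $4a_I$ of $u$.
- Outside a bounded set the plan is *trivial*, with scale $1$ and point $x_0$.

Write $p(s)$ for the point at clock $s$. The size $|p|$ is the length of this walk plus the total variation of the scale. If two states $(I,u)$ and $(I',u')$ of a plan have intervals at distance $g$, then
$$a_{I'}\le2(a_I+g/\Lambda),\qquad d(u,u')\le12(a_I+g/\Lambda).\tag{6}$$
The second bound also holds for the length traveled between the two states.

The *follower* of $p$ is the on-line walk that visits its states in order, leaving $(I,u)$ when $w_t(u)$ first reaches the right end of $I$. On arrival, $w_t(u)$ is within $8\lambda a_I<|I|/10$ of the left end, so this is well defined. The plan is *tame* if its follower pays at most $C_1|I|$ during its stay in each state. Here $C_1$ is a large absolute constant.

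The *discrepancy* of two states is $0$ if they are equal, and $d(u,u')+a_I+a_{I'}$ otherwise. For plans $p,q$ with followers $y,z$, let $\delta(s)$ be the discrepancy of the plans at clock $s$. Let $\delta_t$ be that of the followers at time $t$. For a large constant $A$, put
$$D(p,q)=\int\delta(s)\,ds,\qquad b(s)=\sup_{s'}\Big(\delta(s')-\frac{|s-s'|}{A\Lambda}\Big)_+.$$

**Lemma 5**

*(a) $\int b\lesssim A\,D(p,q)$.*

*(b) Some $s$ within $O(\Lambda\delta_t)$ of $w_t(y_t)$ has $\delta(s)\gtrsim\delta_t$. So, for $A$ large enough, $b\gtrsim\delta_t$ within any prescribed constant multiple of $\Lambda\delta_t$ of $w_t(y_t)$.*

*(c) Let $(I,u)$ be a state of $p$ and $s\in I$. If $w_t(u)$ or $w_t(y_t)$ is within $v$ of $s$, then the interval of $y$'s state at time $t$ comes within $O(v+\lambda a_I)$ of $s$.*

**Proof.** (a) Suppose $\delta(s)=h>0$. If one of the two scales is at least $h/100$, then $\delta\ge h/100$ throughout that state's interval. Otherwise the two points are at least $0.98h$ apart. They then stay $h/2$ apart on the dyadic interval around $s$ whose scale lies in $(h/100,h/50]$.

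In both cases $\delta\gtrsim h$ on an interval of length $\gtrsim\Lambda h$ containing $s$. Hence $|\{b>h\}|\lesssim A\sum_{i\ge0}|\{\delta\ge c2^ih\}|$. Integrate over $h$.

(b) Let the followers be in different states $(I,u)$ and $(I',u')$, and let $a$ be the larger scale. The two intervals are within $\lambda d(u,u')+O(\Lambda a)$ of each other. If $d(u,u')\ge Ca$, then (6) gives $\delta\ge d(u,u')/2$ on $I$.

Otherwise $\delta_t\lesssim a$. The times of a stay are determined by its state and the preceding state. So the state of scale $a$ and its predecessor cannot both belong to both plans, and $\delta\ge a/2$ on one of their intervals.

(c) Let $(I',u')$ be the state at time $t$, and let $g$ be the distance from $s$ to $I'$. By (6),
$$g\le v+\lambda d(u,u')+8\lambda a_{I'}\le v+28\lambda a_I+0.28g.\qquad∎$$

### 3.2 Chaining

**Lemma 6** *Suppose each plan $q$ has a random value $F(q)$, equal to $0$ for the trivial plan. Suppose there are random variables $V(q,q')$ with*
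$$\mathbf E\exp\big(\eta(F(q)-F(q'))-\eta^2V(q,q')\big)\le1\quad\text{for all }\eta>0,$$
*and that $V(q,q')\le\theta\,(D(p,q)+D(p,q'))$ whenever $p$ is tame. Then for each $\xi>0$ there is a $\Xi\ge0$ with $\mathbf E\,\Xi\le\text{const}$ such that every tame plan $p$ that is trivial outside $[-S,S]$ satisfies*
$$F(p)\le\xi|p|+C\theta(\kappa+\ell)S/\xi+\Xi.$$
*The same $\Xi$ works for all $S$.*

**Proof.** Fix powers of two $S$ and $P\ge\Delta$. Let $\mathcal T$ be the finite set of plans of size at most $P$ that are trivial outside $[-S,S]$. With independent standard Brownian motions $W^a$, consider the Gaussian process
$$q\mapsto\int_{-S}^S dW_s(q(s))+\sum_{a>1}\sqrt a\int\mathbf 1[q\text{ has scale }a\text{ at }s]\,dW^a_s.$$
Its increments have variance comparable to $D$.

By (1), the first term has expected supremum $O(\sqrt{\kappa SP})$. For the second, consider a Brownian motion of variance $a$ and drift $-v$ on $[-S,S]$. The largest sum of (increment $-\,h$) over disjoint intervals is the push needed at $h$ to reflect it in $[0,h]$, starting from $0$. This has mean at most $2Sv/(e^{2vh/a}-1)$ [Har85].

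Each sojourn at scale $a$ adds at least $a/2$ to $|q|$. Take $h=ua/2$ and $v=\ln(k+1)/u$, where $k$ is the number of scales. The second term then has expected supremum at most $uP+4Sv$, which is $O(\sqrt{\ell SP})$ for the best $u$.

The majorizing measure theorem now gives nested partitions $\mathcal T_0=\{\mathcal T\},\mathcal T_1,\dots$ with $|\mathcal T_j|\le2^{2^j}$ and
$$\sum_j\sqrt{2^jD_j(p)}\lesssim\sqrt{(\kappa+\ell)SP}\qquad\text{for all }p\in\mathcal T.$$
Here $D_j(p)$ is the largest value of $D$ within the part of $\mathcal T_j$ containing $p$.

Choose a representative of each part, with the trivial plan representing $\mathcal T$. Let $q$ represent a part of $\mathcal T_j$ and $q'$ its parent. If the part contains a tame plan, then $V(q,q')\le2\theta D_{j-1}$. The probability that this inequality holds while $F(q)-F(q')>C\sqrt{\theta D_{j-1}(2^j+u)}$ is at most $e^{-2^{j+1}-u}$.

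Take a union bound and use $D_j\lesssim S\Delta$. With probability $1-O(e^{-u})$, every tame $p\in\mathcal T$ has
$$F(p)\lesssim\sqrt{\theta(\kappa+\ell)SP}+u\sqrt{\theta S\Delta}.$$
Finally, replace $u$ by $u+\ln(SP)$, take a union bound over $S$ and $P$, and apply the inequality of arithmetic and geometric means. ∎

### 3.3 Rounding a walk

Let $y^\circ$ be a closed walk on the clock axis. Let $\mathfrak m$ be a finite measure of bounded support that dominates its jumps. For a dyadic interval $I$, let $u_I$ be the point of $N_{a_I}$ nearest to the position of $y^\circ$ at the left end of $I$.

Call $I$ *good* if $\mathfrak m(5I)<a_I$ and the cost at $u_I$ while $w(u_I)\in3I$ is at most $C_1|I|$. Call an interval of scale above $1$ *heavy* if one of its halves is not good.

**Lemma 7** *There is a tame plan $p$ with states $(I,u_I)$ whose intervals of scale below $a_*$ are all good. Let $\nu$ be the total length of its intervals of scale above $1$. Then $|p|\lesssim\nu/\Lambda$, and $\nu$ is at most five times the total length of its heavy intervals.*

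**Proof.** Start with all heavy intervals and all intervals of scale $1$. Whenever $I$ is in the family and $a_I>1$, add its two halves and its two neighbors of half its length. Use the maximal members of the resulting family.

Adjacent members differ in scale by a factor of at most $2$. A member of scale below $a_*$ is good, since otherwise its parent would be heavy. So the next point is within $4a_I$ of $u_I$, and adjacent members of scale $1$ have the same point. Thus $p$ is a plan with $|p|\lesssim\nu/\Lambda$.

Good intervals meet the condition for tameness. For an interval of scale $a_*$, consider the window in which $w(u_I)\in3I$, and the walk that realizes $w(u_I)$ at its end. Within the window, this walk's cost plus $\lambda$ times its length is at most $3|I|+\lambda\Delta$. By (5), the cost at $u_I$ is at most $7|I|$.

Every member of the family of scale above $1$ lies in $3J$ for a heavy $J$ at least as long. If $J$ is not maximal, then $J\subseteq3J'$ for a heavy $J'$ at least twice as long, and so $5J\subseteq5J'$. Iterating proves the last claim. ∎

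## 4 Bounding the off-line gain

### 4.1 Replacing a walk by a follower

**Lemma 8** *Consider a balanced $(1,\lambda)$-regular sequence, and let $1/\lambda\le\epsilon\le1$. There is a $\Xi$ with $\mathbf E\,\Xi\le\text{const}$ for which the following holds. Let $y$ be any closed walk that moves only during the sequence, and let $\omega=\operatorname{waste}(y)+\lambda\operatorname{len}(y)$. Then some closed walk $y'$ has*
$$\operatorname{gain}(y')\lesssim\epsilon\omega+(\kappa+\ell)T/(\epsilon\lambda)+\Xi$$
*and equals $y$ outside a family of disjoint windows. In window $i$, $y'$ sits at one point that is always within $2a_i$ of $y$. If $y$ pays $c_i$ in that window, then $\sum_i(\lambda a_i+c_i)\lesssim\omega$.*

**Proof.** Take $\Lambda=100\lambda$.

*Constructing $y'$.* Let $\sigma_t$ be the running maximum of $w_t(y_t)$. Let $y^\circ(s)$ be the position of $y$ when $\sigma$ first exceeds $s$. The measure $\mathfrak m$ has three parts:

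- each jump of $y$, placed at $\sigma_{t-}$;
- the waste of $y$ divided by $\Lambda$, placed at $\sigma_t$;
- density $1/\lambda$ on the intervals that $\sigma$ skips.

Its total mass is $O(\omega/\lambda)$.

Suppose $\mathfrak m(5I)<a_I$. Then $\sigma$ enters $5I$ within $|I|/100$ of its left end. Until $\sigma$ leaves $5I$, the walk $y$ moves less than $a_I$, stays within $2a_I$ of $u_I$, and pays at most $7|I|$. Since $w$ is Lipschitz, this period contains all times at which $w(u_I)\in3I$. By (5), the cost at $u_I$ is at most $15|I|$, so $I$ is good.

Every heavy $J$ therefore has $\mathfrak m(3J)\ge a_J/2$. By Vitali's covering lemma, the plan $p$ of Lemma 7 has $\nu\lesssim\omega$. Let $y'$ be its follower, and let the windows be its stays of scale above $1$. In such a stay, $y$ pays at most $2|I|$ plus its waste and $\lambda$ times its length there. This proves every claim except the bound on the gain.

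*Making followers safe.* We want to apply Lemma 6, but the follower $z$ of an arbitrary plan $q$ may pay too much for Lemma 2 to be useful. So we group its stays into *runs* and define an on-line walk $\tilde z$ that remains at the first point of each run. A run ends after the first stay at whose end $\tilde z$ has paid, within the run, at most $C_2$ times the total length of the run's intervals. We take $C_2\ge C_1$, so that $\tilde z=z$ for tame plans.

Let $p$ be any tame plan and $y'$ its follower. Consider a run of $q$ that starts at the point $u$, when the followers have discrepancy $\delta_0$. If $\delta_0=0$, the run has one stay.

Otherwise, suppose it is still unfinished after stays of total length $v$. Let $v'$ be the total length of the stays that $y'$ completes meanwhile. The two followers remain within $\delta_0+4(v+v')/\Lambda$ of each other, so the Lipschitz bound on $w$ gives $v'\lesssim v+\Lambda\delta_0$. By tameness and (5),
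$$\operatorname{cost}(u)\le C_3(v+\Lambda\delta_0),$$
where $C_3$ does not depend on $C_2$. With $C_2\ge2C_3$ we get $v\le\Lambda\delta_0$. So a run of two or more stays has total length at most $3\Lambda\delta_0$.

Write $b_t=b(w_t(y'_t))$. By Lemma 5(b), at every time $t$:

- $\delta_t\lesssim b_t$;
- any current run of two or more stays has length $O(\Lambda b_t)$;
- if $\tilde z_t\ne y'_t$, then $d(\tilde z_t,y'_t)$ and the scale of $y'$ are $O(b_t)$.

*The variance.* Take two plans $q,q'$, and now let $b$ be the sum of their two functions relative to $p$. Let $h$ be a power of two, and let $J$ be an interval of the grid with spacing $\Lambda h$. Consider the times at which $\tilde z_t\ne\tilde z'_t$, $b_t\in[h,2h)$, and $w_t(y'_t)\in J$.

Between the first and last of these times, the states of $y'$ lie within $O(\Lambda h)$ of $J$. So $b_t\lesssim h$ throughout, and the runs of $q$ and $q'$ also lie within $O(\Lambda h)$ of $J$. Hence $\tilde z$ and $\tilde z'$ pay $O(\Lambda h)$, move $O(h)$, and stay within $O(h)$ of each other. These times add $O(\Lambda h^2)$ to the quantity $V$ of Lemma 2.

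Since $b\ge h/2$ on every such $J$,
$$V\lesssim\sum_hh\,|\{b\ge h/2\}|\lesssim\int b\lesssim D(p,q)+D(p,q').$$

Apply Lemma 6 with $F(q)=M(x_0,\tilde z)$ and $\xi=\epsilon\lambda$. The plan we constructed has $|p|\lesssim\omega/\lambda$ and $S\le T+\text{const}$. By (3), $\operatorname{gain}(y')\le F(p)+|p|$. ∎

### 4.2 Performance

The first consequence turns a weak guarantee into a sharp one.

**Lemma 9** *There is a constant $\epsilon_1>0$ such that, if $\mu\ge\ln n$, $\rho(\mu)\le1+\epsilon_1$, and $\lambda\ge C\mu$, then every balanced sequence has*
$$\mathbf EH\lesssim(\kappa+\ell)\,\mathbf ET/\lambda+\text{const}.$$

**Proof.** Let $\epsilon=4\epsilon_1$. By Lemma 4 we can make the sequence $(\epsilon,\epsilon\lambda)$-regular. This leaves $H$ unchanged and at most doubles $\mathbf ET$, up to a constant.

Let $y$ attain $H$. By (2), $\omega\le3\lambda\operatorname{len}(y)$. Applying (5) in each window of Lemma 8 gives $\operatorname{gain}(y)\le\operatorname{gain}(y')+O(\epsilon\omega)$. So
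$$\operatorname{gain}(y)\lesssim\epsilon\lambda\operatorname{len}(y)+(\kappa+\ell)T/(\epsilon\lambda)+\Xi.$$
For small $\epsilon$, the movement cost $\lambda\operatorname{len}(y)$ absorbs the first term. ∎

The second consequence will let several layers share one payment for movement. Give each stay of a walk a *share*, equal to the larger of its cost and $\gamma$ times the jump that ends it. Let $\mathrm{SLOW}_\gamma$ be the least total share of any walk.

**Lemma 10** *For every $\epsilon\in(0,1)$ there is an $A_\epsilon$ with the following property. Suppose $R(r)\le r+K$ for all $r\ge1$, $k\ge A_\epsilon$, and $K\ge A_\epsilon k(\kappa+\ell+\ln n)$. Let $\gamma=kK$. Then on every random sequence some on-line algorithm with a free start pays at most*
$$\mathbf E\,\mathrm{SLOW}_\gamma+O(\epsilon/k)\,(\mathbf E\,\mathrm{SLOW}_\gamma+\gamma\operatorname{diam}X).$$

**Proof.** First consider a balanced sequence. Take $\lambda=CK$, so that Lemma 9 applies. By Lemma 4, make the sequence $(1,\lambda)$-regular, $(\epsilon,CK/\epsilon)$-regular, and statically $(\epsilon,\epsilon\lambda)$-regular. This does not decrease $T-\mathrm{SLOW}_\gamma$.

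Consider an outcome where this difference is positive. Let $y$ visit the same points as the optimal walk. It leaves each point no earlier than that walk does, and only after paying the full share. Stop $y$ when the sequence ends, and close it with two jumps. These two jumps affect only the additive constant below.

Now $\operatorname{gain}(y)\ge T-\mathrm{SLOW}_\gamma>0$, and every jump follows a stay costing at least $\gamma$ times its size. So $\operatorname{len}(y)\le T/\gamma$, and (2) gives $\omega\lesssim H+T/k$.

In window $i$ of Lemma 8, the jumps of $y$ after the first have total size at most $c_i/\gamma$. Split the window at the first jump. In each part, compare $y$ with its starting point by (5), and compare that point with $y'$ by static regularity. The extra cost of $y'$ is
$$O\big((\epsilon+1/(\epsilon k))\,c_i+\epsilon\lambda a_i\big).$$
For $k\ge\epsilon^{-2}$ these sum to $O(\epsilon\omega)$. Lemmas 8 and 9 then give
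$$\mathbf E[T-\mathrm{SLOW}_\gamma]\lesssim(\epsilon/k)\,\mathbf ET+\text{const}.$$

By Lemma 1, every random sequence can therefore be served on-line for $(1+O(\epsilon/k))\,\mathbf E\,\mathrm{SLOW}_\gamma+\text{const}$. Apply this to many independent copies separated by uniform tasks of size $\gamma\operatorname{diam}X$. Both players pay for these tasks, and they let the off-line walk relocate between copies. ∎

## 5 Building a Gaussian adversary

**Lemma 11** *If $\rho(\mu)\le5/4$, $\kappa\ge\ell$, and $\lambda\ge C(\mu+\kappa+\ln n)$, then $\rho(\lambda)\ge1+c\kappa/\lambda$.*

Fix a small constant $\epsilon_0\le\min\{\epsilon_1,1/4\}$. The *threshold* $\mu(X)$ is the least $\mu\ge\ln n+\ell$ with $\rho(\mu)\le1+\epsilon_0$.

**Corollary 12** *We have $\kappa\lesssim\mu(X)$, and $R(r)-r\lesssim\mu(X)$ for all $r\ge1$. For $r\ge C\mu(X)$ we have $R(r)-r\lesssim\kappa+\ell$.*

**Proof.** If $\kappa>\mu(X)$, then Lemma 11 with $\lambda=O(\kappa)$ gives $\rho(\mu(X))\ge1+c$. This is false for small $\epsilon_0$. Lemma 9 now gives the last claim, and monotonicity of $R$ gives the second. ∎

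The rest of this section proves Lemma 11.

### 5.1 Construction

Let $a_j=(50\alpha)^j$ for $j\ge-1$. Level $j$ is *active* if some distance lies in $(\alpha a_j,\alpha a_{j+1}]$. At each active level, take the $\alpha$ partitions of Definition 1. There are $O(n^3)$ cells in all. For a cell $B$ of level $j$, put $a_B=a_j$ and fix a point $x_B\in B$. As in Rao's embedding [Rao99], let
$$f_B(x)=\min\{a_B,\,d(x,X\setminus B)\}.$$

With independent standard Brownian motions $W_B$, we use the field
$$W_s(x)=\sum_Ba_B^{-1/2}f_B(x)\,W_B(s).$$
For a pair at distance $d$, level $j$ contributes $O(\min\{d,a_j\}^2/a_j)$ to the variance. The level with $\alpha a_j<d\le\alpha a_{j+1}$ contributes at least $a_j$. So this is indeed a field.

The adversary keeps a function $\varphi$ and a height $h\ge\max\varphi$, both initially $0$. The *plateau* is the set $\{\varphi=h\}$. The procedure $\mathrm{Lower}(j,h')$ brings $h$ down to $h'$.

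- If $j=-2$, decrease $h$ continuously, replacing $\varphi$ by $\min\{\varphi,h\}$. Issue the decrease of $\varphi/4$ as tasks.
- Otherwise, cut $[h',h]$ along a grid with spacing $a_j$ and a fresh uniform offset, omitting the first and last grid points. The pieces have lengths in $[a_j,2a_j]$. From the top down, perform one *step* of level $j$ on each piece $[h'',h]$:
  1. If level $j$ is active, choose one of its partitions at random. Each of its cells $B$ whose $a_j$-neighborhood lies on the plateau has an *opportunity*. Subtract $\xi_Bf_B$ from $\varphi$, where $\xi_B\in[-\frac12,\frac12]$ has mean zero and is specified below.
  2. Raise $h$ by $a_j$, and call $\mathrm{Lower}(j-1,h'')$.

The adversary repeats steps of the top active level, each with a piece whose length is that level's $a_j$. By induction, the net effect of any step is to truncate $\varphi$ at $h''$.

This sequence is balanced, with $\phi=\varphi/4$. To see why, take two points at distance $d$, and let $i$ be the highest level in use with $a_i<d$. Noise of a higher level touches either point only when both are on the plateau. So their values differ by at most $d$ whenever a step of level $i$ starts. During that step each value rises by at most $a_i$ and falls by at most $2a_i$.

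We need two facts about frequencies. An *$i$-event* at $x$ is the start of a step of level at least $i$ with $x$ on the plateau.

(i) After an $i$-event at $x$, with probability at least $c$, the point $x$ is charged at least $ca_i$ before the next one.

(ii) From any stopping time, the expected cost at $x_B$ until the next opportunity of $B$ is $O(a_B)$.

For (i), suppose a step of level $l\ge i$ starts with $x$ on the plateau. After the noise, the value $\varphi(x)$ is at least $a_l/2$ above the bottom of the step. The nested steps whose pieces contain this value start with $x$ off the plateau.

Consider the step of level $i$ in this chain. Its bottom is within $a_i/4$ of $\varphi(x)$ with probability at most $\sum_{j\ge i}a_i/(4a_j)\le1/2$. Otherwise the expected cost at $x$ in that step is $\Theta(a_i)$. The expected remaining cost in the step is always $O(a_i)$, so the second moment is $O(a_i^2)$. The Paley–Zygmund inequality gives (i).

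For (ii), let $B$ have level $j$. The point $x_B$ is charged only in those steps of level $j$ that it finishes on the plateau, and by $O(a_j)$ in expectation in each. Suppose it reaches the plateau during a call of $\mathrm{Lower}(j,\cdot)$. After a further descent of $4(\alpha+1)a_j$, the whole neighborhood of $B$ is on the plateau at the start of each step. Each later step of the call is then an opportunity with probability $1/\alpha$.

When such a call ends, a $(j+1)$-event at $x_B$ follows. By the argument for (i), the next call that reaches $x_B$ has at least $a_{j+1}/4$ left to descend, with probability at least $1/2$. That is enough room for an opportunity. At the top level every step starts with all points on the plateau. This proves (ii).

It remains to choose $\xi_B$. Each cell reads $W_B$ with a pointer $s_B$, which starts at $w_0(x_B)$. Let $\beta$ be a small constant. To read a *chunk*, advance $s_B$ until one of the following happens:

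- $W_B$ has changed by $\sqrt{a_B}/(2\beta)$;
- $s_B$ has advanced by $a_B/\beta^2$;
- $s_B$ has reached $w_t(x_B)$.

At an opportunity we read a *real* chunk, and $\xi_B$ is $\beta/\sqrt{a_B}$ times its increment.

We add three safeguards. The work function includes all the tasks they insert.

1. Insert uniform tasks as in Lemma 4 to keep the sequence $(1,\lambda)$-regular.
2. Whenever the *backlog* $(w_t(x_B)-s_B)/a_B$ reaches $\lambda$, read a *dummy* chunk, which does not affect $\varphi$.
3. For each point $x$ and active level $i$, keep a nonnegative counter. It rises by $1$ at each $i$-event at $x$, and falls by $C/a_i$ per unit of cost that Lower charges to $x$. Whenever it exceeds $\lambda$, subtract $1$ and insert a uniform task of size $a_i$.

The third safeguard ensures that, in every window,
$$\#\{i\text{-events at }x\}\lesssim\lambda+\operatorname{cost}(x)/a_i.\tag{7}$$

Fix a large $S$. The sequence ends with the first top-level step after which every pointer is at least $S$.

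### 5.2 Performance

*The safeguards are rarely used.* Let $Y$ be the cost that Lower charges to $x_B$ until the next opportunity, divided by $a_B$. By (ii) and Khas'minskii's lemma, $\mathbf Ee^{c_0Y}\le2$ from any stopping time, where $c_0$ does not depend on $\beta$. Ignoring the third stopping rule, a chunk lasts $\tau a_B$, where the law of $\beta^2\tau$ is fixed. Choose $\beta$ so that $\mathbf Ee^{-c_0\tau}\le1/4$.

Consider the potential $e^{c_0\cdot\text{backlog}}$. Apart from dummy chunks and inserted tasks, its expectation grows by at most $2$ from one opportunity to the next. A dummy chunk lowers it by $\Omega(e^{c_0\lambda})$ in expectation. An inserted task of size $u$ raises it by $O(e^{c_0\lambda}u/a_B)$. Hence
$$a_B\,\mathbf E[\text{dummy chunks of }B]\lesssim e^{-c_0\lambda}a_B\,\mathbf E[\text{opportunities of }B]+\mathbf E[\text{inserted cost}]+\text{const}.$$

By (i), the same argument applies to the potential $e^{c\cdot\text{counter}}$. It shows that an $O(e^{-c\lambda})$ fraction of the events cause an insertion. Also by (i), the expected number of $i$-events at a point is $O(\mathbf ET/a_i)+\text{const}$.

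Let $\Xi_1$ be the sum of $a_B$ over all dummy chunks. Since $\lambda\ge C\ln n$, both $\Xi_1$ and the inserted cost have mean at most $e^{-c\lambda}\mathbf ET+\text{const}$. Before the last step, $w\le S+\text{const}$. Regularity therefore gives $\mathbf ET\lesssim S+\text{const}$.

*Followers see nearly the right noise.* Let $\theta$ be a small constant, chosen last, and let $\Lambda=\lambda/\theta^4$. For a plan $q$ with follower $z$, define
$$G(q)=\int\big(dW_s(q(s))-dW_s(x_0)\big),$$
$$F(q)=\sum_{\text{real chunks}}a_B^{-1/2}\int_{\text{chunk}}\big(f_B(q(s))-f_B(z_t)\big)\,dW_B(s).$$
Here $t$ is the time at which the chunk is read, so $0\le w_t(x_B)-s\le\lambda a_B$.

On a dummy chunk, $f_B(q(\cdot))$ has variation $O(a_B)$. Integration by parts shows that the chunk contributes $O(a_B)$ to $G(q)$. So if $q(s)=x_0$ outside $[\lambda\Delta,S]$, then
$$M(x_0,z)\ge(\beta/4)\,(G(q)-F(q))-O(\Xi_1).\tag{8}$$

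We claim that, for tame $p$ with follower $y$, the martingale $F(p)-F(q)$ has quadratic variation $O(\theta D(p,q))$. By the triangle inequality, $F$ then meets the hypotheses of Lemma 6 with $O(\theta)$ in place of $\theta$. We split the pairs $(B,s)$ into two cases.

**Case 1: $a_B>b(s)/\theta$.** We bound $f_B(p(s))-f_B(q(s))$ and $f_B(y_t)-f_B(z_t)$ separately. The first contributes $O(\delta(s)^2/a_j)$ at level $j$, and so $O(\theta\delta(s))$ in total at clock $s$.

The second vanishes unless $y_t$ or $z_t$ lies in $B$. In that event $|w_t(y_t)-s|\lesssim\lambda(a_B+\delta_t)$. If $\delta_t\ge\theta^4a_B$, then Lemma 5(b) gives $\delta_t\lesssim b(s)$. Either way $\delta_t\lesssim\theta a_B$. A step involves at most two such cells and contributes $O(\delta_t^2)$.

Group these steps by the power of two $v$ with $\delta_t\in[v,2v)$, and by the grid interval $J$ of length $\Lambda v$ that contains $w_t(y_t)$. On $J$ we have $b\gtrsim v$. From the first step of a group to the last, $y$ moves $O(v)$ from its initial point $x$ and pays $O(\Lambda v)$. By (5), $\operatorname{cost}(x)\lesssim\Lambda v$.

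Each step of the group has $a_B\gtrsim v/\theta$. So $x$ lies in the $a_B$-neighborhood of $B$, and hence on the plateau. By (7), the group has $O(\lambda+\theta\Lambda)=O(\theta\Lambda)$ steps. The total over all groups is $O(\theta\int b)$.

**Case 2: $a_B\le b(s)/\theta$.** We bound $\varepsilon_B=f_B(q(s))-f_B(z_t)$ on its own. The same argument applies to $p$. Let $I$ be the interval of $q$ containing $s$.

If $\varepsilon_B\ne0$, then Lemma 5(c) shows that $z_t=q(s')$ for some $s'$ within $O(\lambda(a_B+a_I))$ of $s$. Over the cells of one level, $\sum_B\varepsilon_B^2$ is therefore at most a constant times the squared length of $q$ in that range.

Suppose $s$ is at least $\theta^2|I|$ from the ends of $I$. Then $\varepsilon_B\ne0$ forces $a_I\lesssim\theta^2a_B$, and by (6) the length is $O(\theta^2a_B)$. Summed over the levels, such an $s$ contributes $O(\theta^3b(s))$.

For the remaining $s$, each level has $\sum_B\varepsilon_B^2\lesssim a_B^2$. Indeed the length is $O(a_B)$ if $a_B\ge a_I$, and otherwise the range contains at most one jump. These $s$ contribute $O(\theta\sum_I|I|\sup_Ib)$ in all.

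Finally, suppose $s'$ witnesses $b(s)>0$ for some $s\in I$. By (6), all of $I$ is within $O(\Lambda\delta(s'))$ of $s'$. So $\sup_Ib\le2\inf_Ib'$, where $b'$ is defined with a larger constant $A$. Lemma 5(a) completes the proof of the claim.

*Rounding the best walk.* Let $y^\circ$ maximize $G(y^\circ)-(4\Lambda/\beta)\operatorname{len}(y^\circ)$ among walks equal to $x_0$ outside $[\lambda\Delta,\,S-\Lambda a_*]$. Write $P$ for its length. Apply Lemma 7, with $\mathfrak m$ the jumps of $y^\circ$, to get a tame plan $p$ with follower $y$. We claim that
$$\nu\lesssim\Lambda P+\operatorname{waste}(y).\tag{9}$$

Let $J$ be a heavy interval of $p$ with $\mathfrak m(3J)<a_J/2$. Then, for one of its halves $I$, the point $u_I$ is charged more than $C_1|I|$ while $w(u_I)\in3I$. This point is within $3a_J$ of $u_J$. By Lemma 5(c), the states of $y$ during that window lie within $O(|J|)$ of $J$.

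So in that window $y$ moves $O(a_J)$ and stays within $O(a_J)$ of $u_I$, and $w$ rises by $O(|J|)$ along it. By (5), $y$ wastes at least $C_1|J|/4-O(|J|)\ge|J|$. Charge the waste of each stay to its interval. Vitali's lemma then gives (9).

Rounding also loses little Gaussian value. Fix a dyadic interval $I$, a point $u$, a power of two $k$, and a distance $r\le2ka_I$ from $u$. Consider the largest advantage over $u$, during $I$, of a walk in $B(u,r)$ of length at most $ka_I$. By (1) its mean is $O(|I|\sqrt{\kappa k/\Lambda})\le\theta k|I|/4$.

By Gaussian concentration, its expected excess over $\theta k|I|/2$ is at most
$$O(k|I|)\exp(-c\theta^2k^2\Lambda a_I/r).$$
Let $\Xi_2$ be the sum of these excesses over all $u$, $r$, $k$, and all $I$ meeting $[0,S]$. Then $\mathbf E\,\Xi_2\le e^{-c\lambda}S+\text{const}$. Since $p$ agrees with $y^\circ$ on its intervals of scale $1$,
$$G(p)\ge G(y^\circ)-\theta(\nu+\Lambda P)-\Xi_2.\tag{10}$$

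*Conclusion.* Lemma 6 with $\xi=\sqrt\theta\,\Lambda$ gives $F(p)\le O(\sqrt\theta)(\nu+\kappa T/\Lambda)+\Xi$. Also $\lambda\operatorname{len}(y)\lesssim\theta^4\nu$. Combining these with (2), (3), and (8)–(10),
$$H\ge\frac\beta4G(y^\circ)+\operatorname{waste}(y)-O(\sqrt\theta)\Big(\Lambda P+\operatorname{waste}(y)+\frac{\kappa T}\Lambda\Big)-O(\Xi+\Xi_1+\Xi_2).$$

For small $\theta$ the waste terms can be dropped. By (1), the mean of $(\beta/4)G(y^\circ)-\Lambda P$ is at least $\beta^2\kappa S/(16\Lambda)-\text{const}$. Choose $\theta$ small compared with $\beta^4$. Then $\mathbf EH\ge c\kappa S/\lambda-\text{const}$, while $\mathbf ET\lesssim S+\text{const}$. Letting $S\to\infty$ proves Lemma 11. ∎

## 6 Combining layers

Define the *surcharge* of a space as
$$U(X)=\inf_{r\ge1}\,(R_X(r)-r).$$
It does not grow on passing to a subspace, and it is $0$ for a single point. We will show that the threshold is not much larger than the surcharge.

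### 6.1 Separated subspaces

Write $R_Y((r_y))$ for the ratio of the unfair problem on $Y$ in which point $y$ has cost ratio $r_y$.

**Lemma 13** *Let $Y\subseteq X$, and for each $y\in Y$ let $y\in Z_y\subseteq B(y,a_y)$. If $d(y,y')\ge10(a_y+a_{y'})$ for all $y\ne y'$, then*
$$4R_X(r)\ge R_Y\big((4R_{Z_y}(r))\big).$$

**Proof.** Rescale the tasks so that the on-line player pays them in full and the off-line player divides them by the cost ratio. By Lemma 1, each of the ratios involved is approached by balanced sequences. Take such an outer sequence on $Y$.

On each $Z_y$, with base point $y$, concatenate independent copies of a long balanced sequence. One bounded task between copies restores the starting $\phi$. Use the cost at $y$ as this sequence's clock, and start it at a clock value chosen uniformly from a very long range. Some off-line walk then pays arbitrarily close to $1/R_{Z_y}(r)$ per unit of clock, in expectation, on windows chosen independently of it.

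For each outer task $\sigma$, run all the inner sequences simultaneously, advancing the clock of $Z_y$ at a constant rate by $\sigma(y)/2$. For $x\in Z_y$ put
$$\phi(x)=\phi^{\rm out}(y)/2+\phi^y(x)-\phi^y(y).$$
This function is $1$-Lipschitz by the separation assumption. So the combined sequence is balanced on $\bigcup Z_y$, and its $T$ is half the outer one.

The off-line player follows the outer optimum between subspaces and the inner walks within them. It pays at most twice the outer optimum, up to an arbitrarily small relative error. ∎

**Corollary 14** *Every $n$-point space has $U(X)\gtrsim\ln n$.*

**Proof.** On a uniform space of $k$ points with all $r_i\ge1$, we have $R((r_i))\ge c\ln\sum_ie^{r_i/c}$. When $\max r_i\ge\frac14\ln k$ this is Lemma 10 of [BBM06]. Otherwise it follows from the fair lower bound $\ln k$ of [BLS92]. By Lemma 13 and induction, a $20$-HST with $k$ leaves has $4R(r)\ge4r+c\ln k$.

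Every space has a subspace of $n^{\Omega(1)}$ points that is within a factor $3$ of a $20$-HST [BLMN05]. If $d'\le d\le3d'$, then $3R_d(r)\ge R_{d'}(3r)$. ∎

### 6.2 The recursion

**Lemma 15** *There are constants $m$ and $Q$ such that every $\alpha$-decomposable space with $n\ge2$ points has $\mu(X)\le Q\,\Psi(U(X))$, where $\Psi(u)=u+\ell\,u^{1-1/\lg m}$.*

**Proof of Theorem 1.** We have $\Psi(u)\le2u+\ell^{\lg m}$. So Corollary 12 and Lemma 15 give, for all $r\ge1$,
$$U\le R(r)-r\lesssim U+\ell^C,\qquad\kappa\lesssim U+\ell^C,\qquad U\lesssim\kappa+\ell.$$
These imply the first claim.

If $\ell^C=O(\log n)$, then $\ell^C=O(U)$ by Corollary 14. As $C\ge2$, the last inequality becomes $U=O(\kappa+\sqrt U)$. Since $\kappa\gtrsim1$, all the quantities $U$, $\kappa$, $R(1)$, and $R(r)-r$ are comparable. ∎

**Proof of Lemma 15.** We use induction on $n$. Let $i_0=\lceil1/\epsilon_0\rceil$. We will choose $\epsilon$ small, then $m$ large, and then $Q$ large. Hidden constants depend on none of the three.

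Write $U=U(X)$, $\Psi=\Psi(U)$, and $\lambda=Q\Psi$. By Corollary 14, $\ln n+\ell\lesssim\Psi$. So it suffices to show that $\rho(\lambda)\le1+\epsilon_0$.

Call a subspace $Y$ *easy* if $U(Y)\le i_0U/m$. An easy subspace is proper and has $\Psi(U(Y))\le2i_0\Psi/m$. By induction and Corollary 12, it satisfies $R_Y(r)\le r+K$ for all $r$, where $K=C\lambda/m$.

*The layers.* For $i_0\le i\le m$, let $r_i(x)$ be the least radius at which the ball around $x$ has surcharge at least $iU/m$. The function $r_i$ is $1$-Lipschitz and at least $1$, and it grows with $i$.

Scan the points in order of increasing $r_i$, and keep $x$ unless a kept point is closer than $20r_i(x)$. Let $Y_i$ be the set of kept points. Every $x$ has a point $\pi_i(x)\in Y_i$ within $20r_i(x)$ of it, whose own radius is at most $r_i(x)$. The balls $B(y,r_i(y))$ for $y\in Y_i$ are separated as Lemma 13 requires.

The *pieces* are the set $Y_m$ and, for $i<m$, the sets
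$$Y_{i,x}=\{y\in Y_i:\ B(y,r_i(y))\subseteq B(x,r_{i+1}(x)/2)\}.$$
A piece $Y$ of layer $i$, together with its balls, lies in a space of surcharge less than $(i+1)U/m$. Choose an $r$ that witnesses this, and let $r'=r+iU/m$. Lemma 13 gives
$$R_Y(4r')<4r'+4U/m.\tag{11}$$
So every piece is easy.

We also claim that $\kappa(Y)\lesssim\Psi$. By (11), $\rho_Y(4r')\le1+1/i\le1+\epsilon_0$. Corollary 12 then gives $\kappa(Y)\lesssim r'+\Psi$. This suffices if $r'\le\Psi$, and the claim is immediate if $\kappa(Y)<\ell$. Otherwise Lemma 11 applies at $Cr'$, and with (11) it gives $\kappa(Y)/r'\lesssim U/(mr')$.

Let $\gamma=\lambda/5000$, so that $\gamma/K=\Theta(m)$. For $m$ and then $Q$ large, Lemma 10 applies to every piece, with relative error $O(\theta)$ where $\theta=\epsilon/m$.

*The windows.* Take a balanced sequence, and let $y$ be the optimal walk for $\mathrm{OPT}_\lambda$. We build nested partitions of time into windows. The *origin* of a window is the position of $y$ when it starts.

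The windows of layer $i_0-1$ are the stays of $y$. The *budget* of a stay is its cost plus $\lambda$ times the jump that ends it. These budgets sum to $\mathrm{OPT}_\lambda$.

For $i_0\le i\le m$, a window of layer $i$ starts with the first unused window of layer $i-1$, with origin $x$. It absorbs the following ones as long as their origins lie within $r_i(x)/100$ of $x$. Its *center* is $\pi_i(x)$. Layer $m+1$ has a single window, with center $x_0$. The budget of a window is the larger of the cost at its center and the total budget of its children. The top budget is at least $T$.

The last window of each layer adds only a constant to the estimates below. For any other window, the children's budgets total at least $\lambda d(x,x')$, where $x'$ is the next origin in its layer. We also have $d(x,x')>r_i(x)/100$. The two centers are thus at most $4021\,d(x,x')$ apart. So the window's budget is at least $\gamma$ times the jump between the centers.

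*The growth of the budgets.* Consider a window of layer $i+1$, where $i_0\le i<m$. Let $x$ be its origin, let $a=r_{i+1}(x)/100$, and let $\Sigma\ge\lambda a$ be the total budget of its children. Its center and its children's centers are all within $O(a)$ of $x$.

Call a child with origin $x'$ *small* if $r_i(x')\le a$. The center of a small child lies in $Y_{i,x}$. Every other child has budget at least $\lambda a/100$. So the window splits into $O(\Sigma/(\lambda a))$ parts, each either a single child or a maximal run of small children.

On a run of small children, the walk through their centers shows that $\mathrm{SLOW}_\gamma$ on $Y_{i,x}$ is at most their total budget. Apply Lemma 3 at the window's center, with $\theta$ in place of $\epsilon$ and $h=\theta\lambda a$. For runs, use the benchmark of Lemma 10. For single children, use the cost of a fixed point. Summing over the parts, the cost at the center is at most
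$$(1+O(\theta))\,\Sigma+\text{overshoot}.$$
The same holds for the top window, up to an additive constant, using the piece $Y_m$.

In a window of layer $i_0$, the walk $y$ stays in the easy ball $B(x,a)$, where $a=r_{i_0}(x)/100$. Use the benchmark (4) on this ball with movement price $K/\epsilon$, which is at most $\epsilon\lambda$ for large $m$. Lemma 3 bounds the cost at the center by $(1+O(\epsilon))\Sigma$ plus overshoot.

We have used $O(mn^2)$ benchmarks, each on disjoint windows. Each has expected overshoot $O(\theta^{-1}e^{-c\theta^2\lambda})\,\mathbf ET+\text{const}$. Since $\lambda\gtrsim Q\ln n$, the overshoots total at most $\epsilon\,\mathbf ET+\text{const}$ for large $Q$. Multiplying over the layers gives
$$\mathbf ET\le(1+O(\epsilon))\,\big(\mathbf E\,\mathrm{OPT}_\lambda+\epsilon\,\mathbf ET\big)+\text{const}.$$
For small $\epsilon$, this shows that $\rho(\lambda)\le1+\epsilon_0$. ∎

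## 7 Consequences

In this section $\alpha$ is fixed, and all spaces have aspect ratio at most $\exp(\operatorname{polylog}n)$.

For the uniform space, [BBBT97] and [BB00] trade an accurate guarantee on task costs against a larger charge for off-line movement. Theorem 1 determines this tradeoff on each of our spaces from its ordinary ratio alone.

**Corollary 16** *Let $0<\epsilon\le1$. Consider on-line algorithms that pay at most $1+\epsilon$ times the task cost of any off-line solution, plus $\lambda$ times its movement, plus a constant. The least feasible $\lambda\ge1$ is $\Theta(R(1)/\epsilon)$.*

**Proof.** Up to a factor of $2$ in $\lambda$, feasibility means $\rho(\lambda)\le1+\epsilon$. By Theorem 1, $\rho(\lambda)=1+\Theta(R(1)/\lambda)$. ∎

The next consequence concerns two systems that are run together, with tasks depending arbitrarily on the pair of states.

**Corollary 17** *Give $X\times X'$ the sum metric, and suppose it also meets the bound on the aspect ratio. Then*
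$$R_{X\times X'}(1)=\Theta\big(R_X(1)+R_{X'}(1)\big).$$
*In particular, a mesh of fixed dimension has the same ratio as its longest side, up to a constant factor.*

**Proof.** The product is $O(\alpha^2)$-decomposable. The sum of independent fields on the factors is a field on the product, and for this field the passage constants add. ∎

**Corollary 18** *A randomized algorithm approximates $R(1)$, and $R(r)-r$ for all $r\ge1$, within a constant factor in time polynomial in $n$ and $\Delta$.*

**Proof.** Find a field by semidefinite programming. Sample $W$ on $[0,S]$, where $S=C\Delta$, along a grid with spacing $1/(C\Delta\ln(n\Delta))$. By dynamic programming, compute the maximum in Definition 2 over walks that move only at grid times, and divide it by $S$.

With probability at least $0.9$, every $W(x)-W(x_0)$ oscillates by at most $1/10$ between grid times. Postponing the moves of a walk to grid times then loses at most its length. So the computed maximum lies between the maxima in (1) for $\lambda=2$ and $\lambda=1$. These have mean $\Theta(\kappa S)$ and standard deviation $O(\sqrt{S\Delta})$. ∎

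## 8 Conclusions

On doubling and minor-free spaces of quasi-polynomial aspect ratio, one Gaussian constant determines both the fair competitive ratio and the surcharge for every degree of unfairness, up to constant factors.

Our proof uses decomposability to build the field and the adversary, so it does not cover arbitrary metrics. Does $R(r)=r+\Theta(R(1))$ hold on every finite metric space? Can the term $(\log\log\Delta)^C$ be removed from Theorem 1? And is there an efficient on-line algorithm that attains $r+O(\kappa)$?

## References

[BB00] A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 39, 2000.

[BBBT97] Y. Bartal, A. Blum, C. Burch, and A. Tomkins. A polylog(n)-competitive algorithm for metrical task systems. In *STOC*, 1997.

[BBM06] Y. Bartal, B. Bollobás, and M. Mendel. Ramsey-type theorems for metric spaces with applications to online problems. *JCSS*, 72, 2006. Numbering as in arXiv:cs/0406028.

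[BCLL19] S. Bubeck, M. B. Cohen, J. R. Lee, and Y. T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. In *SODA*, 2019.

[BCR23] S. Bubeck, C. Coester, and Y. Rabani. The randomized k-server conjecture is false! In *STOC*, 2023. Numbering as in arXiv:2211.05753.

[BKRS00] A. Blum, H. Karloff, Y. Rabani, and M. Saks. A decomposition theorem for task systems and bounds for randomized server problems. *SIAM Journal on Computing*, 30, 2000.

[BLMN05] Y. Bartal, N. Linial, M. Mendel, and A. Naor. On metric Ramsey-type phenomena. *Annals of Mathematics*, 162, 2005.

[BLS92] A. Borodin, N. Linial, and M. Saks. An optimal online algorithm for metrical task systems. *JACM*, 39, 1992.

[CL19] C. Coester and J. R. Lee. Pure entropic regularization for metrical task systems. In *COLT*, 2019.

[DLP12] J. Ding, J. R. Lee, and Y. Peres. Cover times, blanket times, and majorizing measures. *Annals of Mathematics*, 175, 2012.

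[Fil24] A. Filtser. On sparse covers of minor free graphs, low dimensional metric embeddings, and other applications. arXiv:2401.14060, 2024.

[FM03] A. Fiat and M. Mendel. Better algorithms for unfair metrical task systems and applications. *SIAM Journal on Computing*, 32, 2003.

[Har85] J. M. Harrison. *Brownian Motion and Stochastic Flow Systems*. Wiley, 1985.

[KMPS26] T. Kesselheim, M. Molinaro, K. Patton, and S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.

[Rao99] S. Rao. Small distortion and volume preserving embeddings for planar and Euclidean metrics. In *SoCG*, 1999.

[Sei99] S. Seiden. Unfair problems and randomized algorithms for metrical task systems. *Information and Computation*, 148, 1999.

[Tal14] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[Vit00] R. A. Vitale. Some comparisons for Gaussian processes. *Proceedings of the AMS*, 128, 2000.
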